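# Tight Gap-Dependent Regret for Adversarially Batched Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which the environment dictates when the learner may update its policy. Let $\alpha$ bound the length of each batch relative to the time preceding it, and let $H$ be the sum of inverse gaps. For $N$ arms and horizon $T$, Qiao and Wu proved a regret bound of $O(\alpha^2\log(NT)\,H)$ and a lower bound of $\Omega(\alpha^{3/2}H)$, and asked for the right dependence on $\alpha$. We give a batch-oblivious algorithm with regret $O((\log T+\Psi(\alpha,N))H)$, where $\Psi(\alpha,N)=O(\alpha^2\sqrt{\log N})$ is an explicit function. Thus the cost of batching is additive and does not grow with the horizon. For horizons exceeding a polynomial in $\alpha$ and $N$, we prove a lower bound that matches up to a universal constant for every $2\le N\le e^{\alpha^2}$, even for batch-aware learners. In particular, the optimal exponent of $\alpha$ rises from $1$ to $2$ as the number of arms grows, and the factor $\sqrt{\log N}$ is necessary.

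## 1 Introduction

In the stochastic multi-armed bandit problem, a learner that sees each reward immediately can achieve regret $O(H\log T)$, where $H$ is the sum of the inverse gaps [ACF02]. In many applications, rewards instead arrive in batches, on a schedule that the learner does not control.

Qiao and Wu [QW26] formalized this as *adversarially batched* online learning and measured the difficulty of a schedule by its relative growth $\alpha$. They showed that the regret per unit of $H$ is at most $O(\alpha^2\log(NT))$ and can be as large as $\Omega(\alpha^{3/2})$. They left closing this gap as an open problem.

The difficulty is that a long batch hurts in two ways. It commits the learner to a possibly wrong guess. It also spreads samples over arms that a sequential learner would have dropped, which makes the guesses in later batches worse. We determine how much these effects compound. Our contributions are as follows.

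- We improve the upper bound from $O(\alpha^2\log(NT)\,H)$ to $O((\log T+\alpha^2\sqrt{\log N})H)$. When $N$ is polynomial in $\alpha$, we also lower the exponent of $\alpha$.
- We improve the worst-case lower bound from $\Omega(\alpha^{3/2}H)$ to $\Omega((\log T+\alpha^2\sqrt{\log N})H)$, which resolves the open problem.
- We determine the joint dependence on $\alpha$, $N$ and $T$ up to a universal constant, for all $N\le e^{\alpha^2}$ and $T\ge(\alpha+1)^3N^2$.

### 1.1 Problem Setup

There are $N\ge2$ arms and $T\ge2$ rounds. Arm $i$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_i$ and gap $\Delta_i=\max_k\mu_k-\mu_i$. Several arms may be optimal. If arm $i_t$ is pulled in round $t$, we write
$$\mathrm{Reg}=\sum_{t=1}^T\Delta_{i_t},\qquad H=\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$

**Batches.** The environment fixes update times $t_1<\dots<t_B=T$ in advance. They define a batch structure $\mathcal B$ with lengths $b_1=t_1$ and $b_j=t_j-t_{j-1}$. The sequence of pulls in a batch may depend only on rewards from earlier batches. Following [QW26], the hardness of $\mathcal B$ is
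$$\alpha(\mathcal B)=\max\Big\{b_1,\ \max_{j\ge2}\frac{b_j}{t_{j-1}}\Big\}\ge1 .$$
A *batch-aware* learner knows $\mathcal B$. A *batch-oblivious* learner knows $N$ and $T$, and learns of an update time only on reaching it.

**The optimal penalty.** We study
$$\mathcal P(\alpha,N,T)=\max_{\mathcal B:\ \alpha(\mathcal B)\le\alpha}\ \ \inf_{\text{batch-aware learners}}\ \ \sup_{\text{instances with }H>0}\ \frac{\mathbb E[\mathrm{Reg}]}{H}.$$
Throughout, $C$ denotes a universal constant whose value may change between occurrences.

### 1.2 Our Results

Both of our bounds are governed by the following function.

**Definition 1.** For real $\alpha,x\ge1$, let
$$\Phi(\alpha,x)=\alpha^2\inf_{k\in\{1,2,\dots\}}\Big(\frac{x}{\alpha^k}\Big)^{\frac1{2^k-1}},\qquad \Psi(\alpha,N)=\sup_{1\le m\le N}\Phi\Big(\alpha,\frac Nm\Big)\sqrt{\ln(em)} .$$

Intuitively, the learner narrows $N$ candidates down to $m$ during $k$ batches, and then must commit for one more batch. We always have $\alpha\le\Psi(\alpha,N)\le\alpha^2\sqrt{\ln(eN)}$ (Lemma 7).

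**Upper Bounds.** Our algorithm needs no knowledge of $\alpha$ or of the gaps.

**Theorem 1.** *There is a batch-oblivious algorithm such that, for every instance and every batch structure of hardness at most $\alpha$,*
$$\mathbb E[\mathrm{Reg}]=O\big((\log T+\Psi(\alpha,N))\,H\big).$$
*In particular, its expected regret is $O((\log T+\alpha^2\sqrt{\log N})H)$.*

This improves [QW26, Theorem 1]. That result recovers the non-batched rate $O(H\log T)$ only for $\alpha=O(1)$. Theorem 1 recovers it whenever $\Psi(\alpha,N)=O(\log T)$.

**Lower Bounds.** A geometric schedule is already hard.

**Theorem 2.** *For all $\alpha\ge1$, $N\ge2$ and $T\ge(\alpha+1)^3N^2$,*
$$\mathcal P(\alpha,N,T)=\Omega\big(\log T+\min\{\Psi(\alpha,N),\alpha^3\}\big).$$

The two theorems combine as follows (see Appendix D).

**Corollary 1.** *Let $T\ge(\alpha+1)^3N^2$.*

1. *If $\ln N\le\alpha^2$ or $\ln T\ge\alpha^4$, then $\mathcal P=\Theta(\log T+\Psi(\alpha,N))$. In all other cases, the two bounds are within a factor $O(\log^{1/6}N)$.*
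2. *If $N=\Theta(\alpha^\beta)$ for a fixed $\beta\ge0$, then*
$$\mathcal P=\Theta_\beta\big(\log T+\alpha^{\gamma(\beta)}\big),\qquad \gamma(\beta)=2-\max_{k\in\{1,2,\dots\}}\frac{k-\beta}{2^k-1}.$$
3. *If $\alpha\ge4$ and $\alpha^{2\log_2\log_2\alpha}\le N\le e^{\alpha^2}$, then $\mathcal P=\Theta(\log T+\alpha^2\sqrt{\log N})$.*

For example, $\gamma(0)=1$, $\gamma(1)=5/3$ and $\gamma(2)=13/7$. The $\alpha^{3/2}$ construction of [QW26] has $N=\Theta(\alpha)$, where the correct power is therefore $\alpha^{5/3}$.

### 1.3 Related Work

**Adversarial Batching.** The closest work is [QW26], from which we take the model and the idea of merging short batches. Earlier, Kalkanlı and Özgür [KÖ21] showed that Thompson sampling keeps its asymptotic regret under adversarial batches of subexponential growth. Their condition excludes geometric schedules.

**Batched Bandits.** Perchet et al. [PRCS16] and Gao et al. [GHRZ19] let the learner design the schedule. With $B$ batches on a geometric grid, the latter obtain $\widetilde O(T^{1/B}N/\Delta_{\min})$. Esfandiari et al. [EKMM21] replace $N/\Delta_{\min}$ by $H$ using batch sizes that depend on the observed rewards. That option is unavailable in our model.

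**Exploration with Limited Adaptivity.** Agarwal et al. [AAAK17] prove round lower bounds for finding one good arm among many identical ones. Tao, Zhang and Zhou [TZZ19] use pyramids of arms with geometrically varying gaps and multiplicities. Our hard instance combines these two shapes, with levels tuned to $H$. Its analysis follows only the pull count of the best arm and loses no logarithmic factor.

**Soft Allocation Rules.** Weights that decay exponentially in the squared empirical gap come from minimum empirical divergence and Maillard sampling [HT11, BJ22]. We apply them to all pairs of arms. The inequality that normalizes them (Lemma 1(a)) is known from the study of reciprocal comparison matrices [SM07], and we include its short proof. Our data-dependent confidence widths are in the spirit of [AB09, Lat18].

## 2 An Additive Upper Bound

Elimination at confidence $1-1/T$ treats all surviving arms alike, so the factor $\log T$ multiplies the cost of each long batch. Algorithm 1 uses such elimination only to stop a stream of *forced* pulls, whose number grows at a controlled rate. The remaining *free* pulls follow weights computed from pairwise comparisons.

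We merge batches into *epochs* of lengths $\ell_1,\dots,\ell_J$. Epoch 1 ends at the first update time that is at least $N$. Epoch $j+1$ ends at the first update time at which its length is at least $202\,\ell_j$. Epoch $J$ contains round $T$ and may be cut short. These lengths depend only on $\mathcal B$ and $N$.

---

**Algorithm 1: Pairwise Allocation** (with $c=1/100$)

Initially all arms are *live*. In epoch 1, pull them in turn, and set $n_i=\lfloor\ell_1/N\rfloor$. At the end of each epoch $j<J$:

1. **Estimate.** For each live $i$, let $\hat\mu_i$ be the mean of its first $n_i$ rewards *in epoch $j$*. Write $n_{ik}=\min\{n_i,n_k\}$ and $d_{ik}=\hat\mu_k-\hat\mu_i$.
2. **Compare.** For each live $i$ and each $k\in[N]$, let
$$\psi_{ik}=\exp(c\,n_{ik}d_{ik}|d_{ik}|),\qquad u_i=\sum_{k=1}^N\psi_{ik},\qquad \theta_i=\hat\mu_i-\sqrt{\frac{\ln u_i}{c\,n_i}},$$
$$v_i=\max_{k\text{ live}}\exp\big(c\,n_{ik}(\theta_k-\hat\mu_i)_+^2\big),\qquad q_i=\frac1{u_iv_i}.$$
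Put $q_i=0$ for the other arms, and let $Q=\sum_iq_i$.
3. **Allocate.** The *leader* $\hat\imath$ is a live arm maximizing $\theta_i$. If $Q\ge1/10$, let $\pi=q/Q$. Otherwise, obtain $\pi$ from $q$ by adding mass $1-Q$ to $\hat\imath$.
4. **Retire.** Let $w_i=\sqrt{\ln T/n_i}$. Simultaneously retire all live $i$ with $\hat\mu_i+3w_i<\max_{k\text{ live}}(\hat\mu_k-w_k)$. For these arms, permanently set $\hat\mu_i\gets\hat\mu_i+w_i$ and $n_i\gets\infty$.
5. **Play epoch $j+1$.** First make $100n_i$ forced pulls of each live arm $i$. Then, until the epoch ends, make a free pull of an arm in the support of $\pi$ that minimizes (its free pulls in this epoch)$/\pi_i$. Afterwards, set $n_i\gets100n_i+\lfloor q_i\ell_{j+1}/2\rfloor$ for each live $i$.

---

Retired arms remain in the sums $u_i$. This prevents an under-sampled poor arm from receiving a large weight once its peers have retired.

**Notation.** Assume $H>0$, and order the arms so that $\mu_1\ge\dots\ge\mu_N$. Let $M$ be the number of optimal arms. Quantities "in epoch $j$" are those used in Steps 1–3 at its end.

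Let $\mathcal E_j$ be the good event that $|\hat\mu_i-\mu_i|\le w_i$ for every live arm in each of the epochs $1,\dots,j$. The event $\mathcal E_0$ always holds. For a quantity $Y$ in epoch $j$, we write
$$\mathbb E_j[Y]=\mathbb E[Y\mathbf 1_{\mathcal E_{j-1}}],\qquad \|Y\|_p=\mathbb E_j[|Y|^p]^{1/p},$$
and define $\Pr_j$ accordingly. The first lemma shows, in particular, that the algorithm is well defined.

**Lemma 1.** *The following hold for $1\le j<J$.*

*(a) $u_i,v_i\ge1$ and $Q\le1$. Hence $\pi$ is a distribution with $\pi\ge q$.*

*(b) $\ell_{j+1}\le A\ell_j$, where $A=408\alpha$. Also, $\ell_1\le2\alpha N$ and $J=O(\log T)$, including when $J=1$.*

*(c) Arm $i$ receives at most $\pi_i\ell_{j+1}+1$ free pulls in epoch $j+1$. Each live arm is pulled at least $n_i$ times in epoch $j$, so $\sum_{i\text{ live}}n_i\le\ell_j$.*

*(d) $\Pr[\mathcal E_j]\ge1-2/T$. On $\mathcal E_j$, no optimal arm has retired by the end of epoch $j$, and each retired arm satisfies $\mu_k\le\hat\mu_k\le\mu_1-\Delta_k/2$. Each arm that survives Step 4 of epoch $j$ satisfies $n_{1k}\Delta_k^2\le36\ln T$.*

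**A Deterministic Recursion.** Define the number of competitors at resolution $\sigma$ by
$$m(\sigma)=\sum_{k=1}^N\min\{1,\sigma^2/\Delta_k^2\},$$
where an optimal arm contributes $1$. For a sufficiently large universal constant $C_1\ge2$, set
$$\sigma_0=1,\qquad m_j=m(\sigma_j),\qquad \sigma_{j}^2=\frac{C_1m_{j-1}}{\ell_{j}}\ \ (j\ge1),\qquad f_j=1-\frac M{m_j}.\tag{1}$$
Thus $m_0=N$, and $f_j$ is the fraction of competitors that are suboptimal.

Recursion (1) describes an idealized elimination algorithm with no logarithmic factors. Algorithm 1 keeps up with it, as measured by the potential
$$\phi_i=\frac{\exp(-c\,n_i\Delta_i^2/16)}{n_i}\qquad(\phi_i=0\text{ for retired arms}).$$

**Lemma 2.** *In each epoch $j<J$, we have $\|\phi_i\|_4\le\sigma_j^2$ for every arm $i$.*

**Lemma 3.** *In each epoch $j<J$, we have $\mathbb E_j\big[\sum_k\pi_k\Delta_k\big]\le C\sigma_jf_j\sqrt{\ln(em_j)}$.*

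The function $\Psi=\Psi(\alpha,N)$ arises from solving (1).

**Lemma 4.** *We have $\sigma_{j+1}\le\sigma_j/2$ for $1\le j\le J-2$. Moreover,*
$$\sum_{j=1}^{J-1}\ell_{j+1}\sigma_jf_j\sqrt{\ln(em_j)}\le C\Psi H,\qquad\sum_{j=1}^{J-1}\ell_j\sigma_jf_{j-1}\le C\sqrt\Psi\,H .$$

**Lemma 5.** *The regret $\mathrm{Reg}^{\rm forced}$ of the forced pulls satisfies $\mathbb E[\mathrm{Reg}^{\rm forced}\mathbf 1_{\mathcal E_{J-1}}]\le C(\ln T+\Psi)H$.*

These lemmas are proved in Appendix B.

*Proof of Theorem 1.* Since gaps are at most $1$, we have $H\ge1$ and $\sum_k\Delta_k\le H$. By Lemma 1, epoch 1 costs at most $(2\alpha+1)H\le3\Psi H$, and the complement of $\mathcal E_{J-1}$ contributes at most $2$. On $\mathcal E_{J-1}$, Lemmas 1(c), 3 and 4 bound the expected regret of the free pulls by
$$\sum_{j=1}^{J-1}\Big(\ell_{j+1}\,\mathbb E_j\Big[\sum_k\pi_k\Delta_k\Big]+H\Big)\le C(\Psi+\ln T)H .$$
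Lemma 5 accounts for the remaining pulls. ∎

## 3 A Matching Lower Bound

We outline the construction here. The proof of Theorem 2 is in Appendix C.

Let the update times be the powers of an integer $a\approx\alpha$. Below the best arm we place several groups of identical arms, with larger groups having roughly proportionally larger gaps. As long as the best arm has too few samples to stand out from a group, it can receive only that group's per-arm share of the next batch. This share is then too small to separate it from the next, smaller group.

For this to continue, the successive ratios of group sizes, indexed backwards in time, should satisfy $r_{i+1}=r_i^2/a$. The last group has $m$ arms and at most $N$ arms are available, so the product of the ratios cannot exceed $N/m$. These constraints allow $r_0=\Phi(a,N/m)/a$. The final batch contributes another factor $a$. Finally, the gap of the last group can be enlarged by about $\sqrt{\ln(em)}$, since singling out one arm among $m$ requires that much more separation.

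## Appendix A. Discussion

For $T\ge(\alpha+1)^3N^2$, our bounds can differ by more than a constant only when $\alpha^2<\ln N$ and $\ln T<\alpha^4$. In this range the number of arms is exponential in $\alpha^2$, and a gap of at most $O(\log^{1/6}N)$ remains open.

Our characterization is for the worst schedule of a given hardness. It would also be interesting to determine the optimal penalty of each individual schedule, including those with short horizons.

## Appendix B. Upper Bounds

### B.1 Proof of Lemma 1

**(a)** We have $\psi_{ii}=1$, so $u_i\ge1$, and clearly $v_i\ge1$. For live arms, $\psi_{ik}\psi_{ki}=1$. Let $p_i=1/u_i\ge q_i$. With all sums over live arms, the AM–GM inequality gives
$$\sum_ip_i=\sum_ip_i^2u_i\ge\frac12\sum_{i,k}\big(p_i^2\psi_{ik}+p_k^2\psi_{ki}\big)\ge\Big(\sum_ip_i\Big)^2 .$$
Hence $Q\le\sum_ip_i\le1$.

**(b)** All epochs but the last grow by a factor of at least $202$. So $J=O(\log T)$, and epoch $j<J$ ends by time $2\ell_j$. The update time preceding the end of epoch $j+1$ is then at most $204\ell_j$. Consecutive update times differ by a factor of at most $1+\alpha\le2\alpha$, which gives $\ell_{j+1}\le A\ell_j$. The same reasoning, with $t_1\le\alpha$, gives $\ell_1\le2\alpha N$.

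**(c)** After $s$ free pulls, let $\lambda$ be the minimum ratio in Step 5. This minimum never decreases, so the number of free pulls of arm $i$ lies in $[\lambda\pi_i,\lambda\pi_i+1]$. Summing over arms gives $s-N\le\lambda\le s$, which proves the first claim.

The second claim holds in epoch 1. Suppose it holds in epoch $j$, and $j+1<J$. At the end of epoch $j+1$,
$$\lambda\ge\ell_{j+1}-100\ell_j-N\ge\ell_{j+1}/2 .$$
So arm $i$ receives at least $q_i\ell_{j+1}/2$ free pulls, and the claim holds in epoch $j+1$.

**(d)** Given the past, the pulls in an epoch are fixed. By Hoeffding's inequality, each confidence interval fails with probability at most $2/T^2$. There are at most $N(J-1)\le T$ intervals.

On $\mathcal E_j$, a live optimal arm has $\hat\mu_i+3w_i\ge\mu_1$, so it does not retire. If arm $k$ retires with stored value $U$, then $\mu_k\le U\le\mu_k+2w_k$ and $U+2w_k<\mu_1$. Thus $2U\le\mu_k+\mu_1$. If arm $k$ survives, then $\mu_k+4w_k\ge\mu_1-2w_1$, so $\Delta_k\le6\sqrt{\ln T/n_{1k}}$. ∎

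### B.2 Estimates Within an Epoch

Fix an epoch $j<J$ and work on $\mathcal E_{j-1}$. Conditional expectations below are given the history before epoch $j$. This history determines the live set and all $n_i$ and $\phi_i$.

**Noise variables.** Let $\xi_k=\sqrt{n_k}\,|\hat\mu_k-\mu_k|$ for live $k$, and $\xi_k=0$ otherwise. Writing $k\vee M=\max\{k,M\}$, define
$$X_k=e^{3c\xi_k^2},\qquad\bar X_k=\frac1{k\vee M}\sum_{i=1}^{k\vee M}X_i,\qquad Z=\max\Big\{1,\ \max_k\frac{X_k^2\bar X_k}{k\vee M}\Big\}.$$
The $\xi_k$ are conditionally independent, and Hoeffding's inequality bounds the conditional probability of $\xi_k^2\ge x$ by $2e^{-2x}$. Hence $e^{\xi_k^2}$ has conditional expectation at most $3$. By the inequalities of Jensen and Hölder:

> (★) Every product of at most 24 factors from the $X_k$ and $\bar X_k$, with repetitions allowed, has conditional expectation at most $3$.

In particular, $Z^8$ has conditional expectation at most $1+3\sum_kk^{-8}\le5$. Also,
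$$\Pr\nolimits_j[Z>1]\le3\sum_k(k\vee M)^{-8}\le CM^{-7}.\tag{2}$$

**Bounds on the weights.** For $y,z\ge0$,
$$d\le y-z\quad\Longrightarrow\quad d|d|\le y^2-z^2/2.\tag{3}$$
Indeed, $d|d|$ is increasing. If $y\ge z$, then $(y-z)^2\le y^2-z^2$. Otherwise, use $z^2/2\le y^2+(z-y)^2$.

Let $i$ be live and $k$ arbitrary. By Lemma 1(d),
$$\sqrt{n_{ik}}\,d_{ik}\le\xi_i+\xi_k+\sqrt{n_i}\,\Delta_i-\sqrt{n_{ik}}\,\Delta_k/2 .$$
So (3) gives
$$\psi_{ik}\le X_iX_k\exp\big(3cn_i\Delta_i^2-cn_{ik}\Delta_k^2/8\big).\tag{4}$$
If $k\le i\vee M$, then $\mu_k\ge\mu_i$. Hence $\sqrt{n_{ik}}\,d_{ik}\ge-\xi_i-\xi_k$ and $\psi_{ik}\ge1/(X_iX_k)$, also for retired $k$. The AM–HM inequality yields
$$q_i\le\frac1{u_i}\le\frac{X_i\bar X_i}{i\vee M}.\tag{5}$$
For live $k$,
$$\sqrt{n_{ik}}\,(\theta_k-\hat\mu_i)\le\xi_i+\sqrt{n_i}\,\Delta_i+\Big(\xi_k-\sqrt{(\ln u_k)/c}\Big)_+ .$$
Using $(y-z)_+^2\le(y^2-z^2)_+$ and then (5), we obtain
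$$v_i\le X_i\,e^{3cn_i\Delta_i^2}\max\Big\{1,\max_{k\text{ live}}\frac{X_k}{u_k^3}\Big\}\le X_i\,e^{3cn_i\Delta_i^2}\,Z.\tag{6}$$

**Passing to the potential.** Since $e^{-x}\le1/x$, every live suboptimal arm satisfies
$$e^{-cn_k\Delta_k^2/8}\le C\phi_k/\Delta_k^2.\tag{7}$$
Let $D_{ik}=\min\{1,(\phi_i+\phi_k)/\Delta_k^2\}$, with $D_{ik}=1$ for optimal $k$. For live $i$ and any $k$,
$$\exp\big(-cn_i\Delta_i^2/16-cn_{ik}\Delta_k^2/8\big)\le CD_{ik}.\tag{8}$$
This follows from (7) if $n_{ik}=n_k$. If $n_{ik}=n_i$, apply $e^{-x}\le1/x$ to $x=cn_i\Delta_k^2/8$.

The $D_{ik}$ are determined before epoch $j$. If Lemma 2 holds in epoch $j$, then
$$\|D_{ik}\|_4\le2\min\{1,\sigma_j^2/\Delta_k^2\}.\tag{9}$$

### B.3 Proof of Lemma 2

We use induction on $j$. In epoch 1, $\phi_i\le2N/\ell_1\le\sigma_1^2$.

Assume the claim in epoch $j$, and let primes denote values in epoch $j+1<J$. If arm $i$ has retired, then $\phi_i'=0$. Otherwise $n_i'\ge\max\{100n_i,\ q_i\ell_{j+1}/2\}$. On $\mathcal E_{j-1}$, inequalities (4) and (6) give
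$$\phi_i'\le\frac{2u_iv_i}{\ell_{j+1}}\,e^{-100cn_i\Delta_i^2/16}\le\frac2{\ell_{j+1}}\sum_kZX_i^2X_k\exp\Big(-\frac{cn_i\Delta_i^2}4-\frac{cn_{ik}\Delta_k^2}8\Big).$$
By (8), the exponential is at most $CD_{ik}$. By (★) and Cauchy–Schwarz, the conditional fourth moment of $ZX_i^2X_k$ is at most $\sqrt{15}$. Since $\mathcal E_j\subseteq\mathcal E_{j-1}$, Minkowski's inequality and (9) imply
$$\mathbb E_{j+1}\big[(\phi_i')^4\big]^{1/4}\le\frac C{\ell_{j+1}}\sum_k\|D_{ik}\|_4\le\frac{Cm_j}{\ell_{j+1}} .$$
The last constant does not depend on $C_1$, so we may take $C_1$ to be larger. ∎

### B.4 Proof of Lemma 3

Write $\sigma=\sigma_j$, $m=m_j$ and $L=\ln(em)$. Let $m^+=m-M$ be the contribution of the suboptimal arms to $m$. Then $\min\{1,m^+/M\}\le2f_j$. By Step 3,
$$\sum_k\pi_k\Delta_k\le10\sum_kq_k\Delta_k+\Delta_{\hat\imath}\,\mathbf 1\{Q<1/10\}.$$
It suffices to bound the expectation of each term by $C\sigma\sqrt L\min\{1,m^+/M\}$.

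**The best arm.** Let
$$\eta=\frac{\xi_1+\sqrt{(\ln u_1)/c}}{\sqrt{n_1}},\qquad\text{so that}\qquad\theta_1\ge\mu_1-\eta .$$
By (4), (8), (9) and (★), $\mathbb E_j[u_1]\le Cm$. Thus $\Pr_j[\ln u_1>\ln(Cm)+x]\le e^{-x}$, and the numerator of $\eta$ has $24$-norm at most $C\sqrt L$. Since $\phi_1=1/n_1$, Lemma 2 gives $\|n_1^{-1/2}\|_8\le\sigma$. By Hölder's inequality,
$$\|\eta\|_6\le C\sigma\sqrt L.\tag{10}$$

**The weights $q$.** Since $Q\le1$, the arms with $\Delta_k\le\max\{2\eta,\sigma\sqrt L\}$ contribute at most $2\eta+\sigma\sqrt L$ to $\sum_kq_k\Delta_k$. Any other live arm satisfies
$$\sqrt{n_{1k}}\,(\hat\mu_k-\theta_1)\le\xi_k-\sqrt{n_{1k}}\,\Delta_k/2 .$$
By (3) and (8), $1/v_k\le X_ke^{-cn_{1k}\Delta_k^2/8}\le CX_kD_{1k}$. With (5), this gives $q_k\le CX_k^2\bar X_kD_{1k}/k$. The expected contribution of these arms is therefore at most $C$ times
$$\sum_{k:\Delta_k>\sigma\sqrt L}\frac{\sigma^2}{k\Delta_k}\le\frac\sigma{\sqrt L}\sum_{k\le m}\frac1k+\sigma\Big(\sum_{k>m}\frac1{k^2}\Big)^{1/2}\Big(\sum_{k:\Delta_k>\sigma}\frac{\sigma^2}{\Delta_k^2}\Big)^{1/2}\le\sigma\sqrt L+\sqrt2\,\sigma .$$
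Hence $\mathbb E_j[\sum_kq_k\Delta_k]\le C\sigma\sqrt L$.

We also need a bound that decays with $m^+/M$. If $i\le M$ and $k$ is live, then $\sqrt{n_{ik}}\,d_{ik}\le\xi_i+\xi_k-\sqrt{n_{ik}}\,\Delta_k$. By (3) and (8),
$$\psi_{ik}\le X_iX_ke^{-cn_{ik}\Delta_k^2/2}\le CX_iX_kD_{ik}^2 .$$
Since $\psi_{ki}=1/\psi_{ik}$, the AM–HM inequality gives $q_k\le M^{-2}\sum_{i\le M}\psi_{ik}$. By (9),
$$\mathbb E_j\Big[\sum_kq_k\Delta_k\Big]\le\frac CM\sum_{k>M}\Delta_k\min\Big\{1,\frac{\sigma^4}{\Delta_k^4}\Big\}\le\frac{C\sigma m^+}M .$$
This completes the bound on the first term.

**The gap of the leader.** Suppose that $k=\hat\imath$ and $\Delta_k>2\eta$. From $\theta_k\ge\mu_1-\eta$ we get
$$\xi_k\ge\sqrt{n_k}\,\Delta_k/2+\sqrt{(\ln u_k)/c}.$$
Hence $X_k\ge u_k^2\,e^{3cn_k\Delta_k^2/8}$, and (7) gives $\Delta_k^6\le CX_k\phi_k^3/u_k^2$. By (5), in all cases,
$$\Delta_{\hat\imath}^6\le(2\eta)^6+C\sum_k\frac{X_k^3\bar X_k^2\,\phi_k^3}{k^2}.$$
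So $\|\Delta_{\hat\imath}\|_6\le C\sigma\sqrt L$, by (10), (★) and Lemma 2. This finishes the proof when $m^+>M$.

If $m^+<1$, every positive gap satisfies $\sigma^2/\Delta_k^2\le m^+$, and thus $\Delta_{\hat\imath}^2\le\Delta_{\hat\imath}^6(m^+)^2/\sigma^4$. Whether or not $m^+<1$, we conclude that
$$\|\Delta_{\hat\imath}\|_2\le C\sigma\sqrt L\,\min\{1,Lm^+\}.\tag{11}$$

**How often the leader is used.** Assume now that $m^+\le M$. Let $F$ be the event that $Z=1$ and $\sum_{i\le M}X_i^2\le4M$. The $X_i^2$ are conditionally independent, with means and sixth moments at most $3$. Their centered sum therefore has sixth moment $O(M^3)$. With (2) and Markov's inequality, this gives $\Pr_j[F^c]\le CM^{-3}$.

On $F$, we have $\sum_{i\le M}X_i\le2M$. The AM–HM inequality, (4), (6) and (8) imply
$$\frac1Q\le\frac1{M^2}\sum_{i\le M}u_iv_i\le8+Y,\qquad Y=\frac C{M^2}\sum_{i\le M}\sum_{k>M}X_i^2X_kD_{ik}.$$
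By (★) and (9), $\|Y\|_2\le Cm^+/M$. If $Q<1/10$, then $F$ fails or $Y>1$. Thus
$$\Pr\nolimits_j[Q<1/10]^{1/2}\le C\big(M^{-3/2}+m^+/M\big).$$
Finally, $L\le\ln(2eM)\le2\sqrt M$. Cauchy–Schwarz and (11) give
$$\mathbb E_j\big[\Delta_{\hat\imath}\mathbf 1\{Q<1/10\}\big]\le C\sigma\sqrt L\Big(\frac{Lm^+}{M^{3/2}}+\frac{m^+}M\Big)\le C\sigma\sqrt L\,\frac{m^+}M.\qquad∎$$

### B.5 Proof of Lemma 4

**Monotonicity.** We have $m_1\le N=m_0$. If $m_j\le m_{j-1}$ and $1\le j\le J-2$, then (1) gives $\sigma_{j+1}^2\le\sigma_j^2/202$, so $m_{j+1}\le m_j$. This proves the first claim. It also shows that $m_j$ and $f_j$ are non-increasing for $0\le j<J$.

**Splitting $H$ among the epochs.** For $0\le j<J$, let
$$h_j=\frac{m_jf_j}{\sigma_j}=\sum_{k>M}\min\Big\{\frac1{\sigma_j},\frac{\sigma_j}{\Delta_k^2}\Big\},\qquad\tilde h_j=\max_{0\le i\le j}2^{i-j}h_i .$$
We have $h_0\le H$. As $\sigma_1,\sigma_2,\dots$ decrease geometrically, the terms for arm $k$ sum over $j\ge1$ to at most $C/\Delta_k$. Therefore
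$$\sum_j\tilde h_j\le2\sum_jh_j\le CH.\tag{12}$$

**Solving the recursion.** Put $\ell_0=C_1N$, and $m_i=N$ for $i<0$. Then $\sigma_j^2=C_1m_{j-1}/\ell_j$ also holds for $j=0$, and $\ell_j\le A\ell_{j-1}$ for all $j\ge1$. Define
$$\rho_j=\frac{m_{j-1}f_j}{\sigma_j\tilde h_j}=\frac{\ell_j\sigma_jf_j}{C_1\tilde h_j}\qquad(0\le j<J).$$
Then $\rho_0=1$, and we set $\rho_i=1$ for $i<0$. For $j\ge1$, recursion (1) gives $\sigma_{j-1}^2/\sigma_j^2\le Am_{j-2}/m_{j-1}$. Consequently,
$$\Big(\frac{\ell_j\sigma_jf_{j-1}}{C_1}\Big)^2=\frac{m_{j-1}^2f_{j-1}^2}{\sigma_j^2}\le A\cdot\frac{m_{j-2}f_{j-1}}{\sigma_{j-1}}\cdot h_{j-1}\le A\rho_{j-1}\tilde h_{j-1}^2.\tag{13}$$
Recall that $f_j\le f_{j-1}$, $\tilde h_{j-1}\le2\tilde h_j$ and $h_j\le\tilde h_j$. It follows that, for every integer $j<J$,
$$\Big(\frac{\rho_j}{4A}\Big)^2\le\frac{\rho_{j-1}}{4A},\qquad\rho_j\le\frac{m_{j-1}}{m_j}.$$
Iterating the first inequality and telescoping the second, we get, for every $k\ge1$,
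$$\Big(\frac{\rho_j}{4A}\Big)^{2^k-1}\le\prod_{i=0}^{k-1}\frac{\rho_{j-i}}{4A}\le\frac{N/m_j}{(4A)^k}.$$
Thus $4A\rho_j\le\Phi(4A,N/m_j)$. Since $1\le m_j\le N$, Lemma 7(a) gives
$$A\rho_j\sqrt{\ln(em_j)}\le C\Psi.\tag{14}$$

We have $\ell_{j+1}\sigma_jf_j\le C_1A\rho_j\tilde h_j$, so (12) and (14) bound the first sum in the lemma. By (13) and (14), $\ell_j\sigma_jf_{j-1}\le C\sqrt\Psi\,\tilde h_{j-1}$, and (12) bounds the second. ∎

### B.6 Proof of Lemma 5

The forced pulls in epoch $j+1$ cost at most $100\sum_k\Delta_kn_k$. Here $k$ ranges over the suboptimal arms that survive epoch $j$, and $n_k$ is the count in epoch $j$. Let $s_k=36\ln T/\Delta_k^2$. By Lemma 1(d), each such arm has $n_k\le s_k$ or $n_1\le s_k$.

The count $n_k$ grows by a factor of at least $100$ per epoch. So the terms with $n_k\le s_k$ sum to at most $C\sum_k\Delta_ks_k\le CH\ln T$. It remains to bound $\sum_j\mathbb E_j[G_j]$, where
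$$G_j=\sum_{k>M,\ k\text{ live}}\Delta_kn_k\,\mathbf 1\{\phi_1\ge1/s_k\}.$$

**Epochs with $f_{j-1}\ge1/2$.** Each arm counted in $G_j$ has $\Delta_k\le6\sqrt{\phi_1\ln T}$. By Lemmas 1(c) and 2, $\mathbb E_j[G_j]\le6\ell_j\sigma_j\sqrt{\ln T}$. By Lemma 4, these epochs contribute at most
$$C\sqrt{\Psi\ln T}\,H\le C(\Psi+\ln T)H .$$

**Epochs with $f_{j-1}<1/2$.** First, every epoch $j<J$ satisfies
$$\|n_k\mathbf 1\{k\text{ live}\}\|_2\le2\ell_j/M .$$
This is clear for $j=1$. The inductive step follows from Step 5, from $\ell_{j+1}\ge202\ell_j$, and from the bound $\|q_k\|_2\le\sqrt3/M$ given by (5) and (★).

If $f_{j-1}<1/2$, then $m_{j-1}<2M$, so $\ell_j/M\le2C_1/\sigma_j^2$. By Lemma 2 and Markov's inequality, $\Pr_j[\phi_1\ge1/s_k]^{1/2}\le\min\{1,s_k^2\sigma_j^4\}$. Cauchy–Schwarz gives
$$\mathbb E_j[G_j]\le C\sum_{k>M}\Delta_k\min\{\sigma_j^{-2},\ s_k^2\sigma_j^2\}.$$
As the $\sigma_j$ decrease geometrically, the sum over these epochs is at most $C\sum_k\Delta_ks_k\le CH\ln T$. ∎

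## Appendix C. Lower Bounds

We prove Theorem 2. Let $a=\lfloor\alpha\rfloor+1$. Take as update times $T$ and all powers $1,a,a^2,\dots$ below $T$. This structure has hardness at most $a-1\le\alpha$.

Fix a possibly randomized learner with $\mathbb E[\mathrm{Reg}]\le\rho H$ on every instance. We show separately that $\rho=\Omega(\log T)$ and that $\rho=\Omega(\min\{\Psi(a,N),a^3\})$. This suffices because $a\ge\alpha$ and $\Psi$ is non-decreasing in its first argument.

### C.1 The Logarithmic Term

This part is the standard two-instance argument. Consider Bernoulli arms with means $(1/2,1/4,\dots,1/4)$. Here $H=4(N-1)$, so some arm $i\ge2$ is pulled at most $16\rho$ times in expectation. Raising its mean to $3/4$ gives a second instance with $H\le4N$.

Let $P$ and $P'$ be the laws of the two transcripts. By the chain rule, $\mathrm{KL}(P\|P')\le16\rho\cdot\frac12\ln3\le9\rho$. The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$.

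Let $E$ be the event that arm $i$ is pulled more than $T/2$ times. Adding the regrets on the two instances gives $8\rho N\ge\frac T{16}e^{-9\rho}$. Hence $e^{137\rho}\ge128\rho e^{9\rho}\ge T/N\ge\sqrt T$, and $\rho=\Omega(\log T)$.

If $a<16$, this already proves Theorem 2. We assume $a\ge16$ from now on.

### C.2 The Hard Instance

**Parameters.** Choose $m'\in[1,N]$ that attains at least half of the supremum defining $\Psi(a,N)$. Set
$$m=\sqrt{m'},\qquad r=\frac{\Phi(a,N/m)}a,\qquad\lambda=\frac16\min\big\{r,\sqrt{\ln(em)}\big\}.$$
Then $ar\sqrt{\ln(em)}\ge\Psi(a,N)/3$. Since $N/m\ge m$, Lemma 7(b) gives $r\ge e^{-1/3}\min\{a,\sqrt{\ln(em)}\}$. If $\sqrt{\ln(em)}\le a$, it follows that $\lambda=\Omega(\sqrt{\ln(em)})$. Otherwise, both $r$ and $\lambda$ are $\Omega(a)$. In either case,
$$ar\lambda=\Omega\big(\min\{\Psi(a,N),a^3\}\big).\tag{15}$$

By Definition 1, $r\ge\min\{N/m,a^{1/3}\}>1$, so $\lambda\ge1/6$. Taking $k$ with $a^k>N/m$ shows that $r<a$. Define
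$$r_0=r,\qquad r_{i+1}=r_i^2/a,\qquad m_0=m,\qquad m_{i+1}=m_ir_i .$$
These $m_i$ are unrelated to those in (1). Since $r_i=a(r/a)^{2^i}$ tends to $0$, there is a first index $K\ge1$ with $r_K\le1$. By the definition of $\Phi$,
$$m_K=m\,a^K(r/a)^{2^K-1}\le N .$$

Let $\tau_0$ be the smallest power of $a$ that is at least $N^2r/m$, and let $W=\sqrt{\tau_0m/r}\ge N$. For $0\le i\le K$, put
$$\tau_i=\tau_0/a^i,\qquad\epsilon_i=m_i/W\le1 .$$
Induction on $i$ gives
$$\tau_i\epsilon_i^2=m_ir_i.\tag{16}$$
In particular, $\tau_{K-1}>1$, so $\tau_K\ge1$. Also, $a\tau_0\le a^3N^2\le T$. Therefore $\tau_K<\dots<\tau_0<a\tau_0$ are consecutive update times.

**Arms.** Let $\kappa=2000$. All rewards are Bernoulli, and arm 1 has mean $1/2$. For $0\le i\le K$, group $i$ consists of $M_i=\lfloor8^{-i}m_i\rfloor$ arms (possibly none) of mean $1/2-\delta_i$, where
$$\delta_0=\frac{\lambda\epsilon_0}\kappa,\qquad\delta_i=\frac{\epsilon_i}{4^i\kappa}\quad(i\ge1).$$
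This uses at most $1+\lfloor\sqrt N\rfloor+\lfloor N/7\rfloor\le N$ arms. The remaining arms have mean $0$. Since $\lambda\epsilon_0\le\epsilon_1\le1$, all $\delta_i$ are at most $1/4$. Moreover,
$$H\le\frac{\kappa W}\lambda+\kappa W\sum_{i\ge1}2^{-i}+2N\le(7\kappa+2)W.\tag{17}$$

For $i\le K-2$ we have $r_i=\sqrt{ar_{i+1}}\ge4$, and $r_{K-1}>1$. Hence $\epsilon_i\ge4^{i-2}r\epsilon_0$ for $1\le i\le K$. As $\lambda\le r/6$, every suboptimal arm has gap at least $\delta_0/3$.

### C.3 Tracking the Best Arm

We may assume that the learner first relabels the arms uniformly at random, since this preserves its guarantee. Arms with equal means then have exchangeable pull counts.

Generate the rewards of each arm in advance, in the order in which its pulls reveal them. Let $P$ be the law under the hard instance. Let $P_i$ be the law when the mean of arm 1 is lowered to $1/2-\delta_i$, so that it joins group $i$. Call an event *$S$-determined* if it depends only on the learner's randomness, the rewards of the other arms, and the first $\lfloor S\rfloor$ rewards of arm 1.

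**Lemma 6.** *If $E$ is $S$-determined, then $P(E)\le e^{3S\delta_i^2}\sqrt{P_i(E)}$.*

*Proof.* Under $P_i$, the likelihood ratio of one reward of arm 1 has second moment $1/(1-4\delta_i^2)\le e^{6\delta_i^2}$. Multiply over $\lfloor S\rfloor$ independent rewards and apply Cauchy–Schwarz. ∎

Let $n(t)$ be the number of pulls of arm 1 up to time $t$, and let $S_i=16^i\kappa^2/\epsilon_i^2$. Then $S_0\delta_0^2=\lambda^2$, and $S_i\delta_i^2=1$ for $i\ge1$. Under $P_i$, exchangeability implies that $n(t)$ has expectation at most $t/(M_i+1)\le8^it/m_i$.

**The early rounds.** Let $E_K=\{n(\tau_K)>S_K\}$. This event is $S_K$-determined, because the time of pull number $\lfloor S_K\rfloor+1$ depends only on earlier rewards. By Markov's inequality and (16),
$$P_K(E_K)\le\frac{8^K\tau_K}{m_KS_K}=\frac{r_K}{2^K\kappa^2}\le\frac1{2^K\kappa^2}.$$

**The intermediate batches.** For $0\le i<K$, let
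$$E_i=\{n(\tau_{i+1})\le S_{i+1},\ \ n(\tau_i)>S_i\}.$$
The interval $(\tau_{i+1},\tau_i]$ is a single batch, so its pulls are fixed at time $\tau_{i+1}$. Hence $E_i$ is $S_{i+1}$-determined, and
$$P_{i+1}(E_i)\le\frac{8^{i+1}\tau_i}{m_{i+1}S_i}=\frac8{2^i\kappa^2}.$$
Lemma 6 now gives
$$\sum_{i=0}^KP(E_i)\le\frac{e^3\sqrt8}\kappa\sum_{i\ge0}2^{-i/2}\le0.1 .$$

**The final batch.** Let
$$E_*=\{n(\tau_0)\le S_0,\ \ n(a\tau_0)>a\tau_0/2\}.$$
This event is $S_0$-determined. At most one arm can receive more than half of the first $a\tau_0$ pulls, so exchangeability gives $P_0(E_*)\le1/(M_0+1)$. Since $M_0+1\ge\max\{2,m\}$,
$$3\lambda^2\le\tfrac1{12}\ln(em)\le\tfrac14\ln(M_0+1).$$
By Lemma 6, $P(E_*)\le(M_0+1)^{-1/4}\le0.85$.

**Conclusion.** With probability at least $0.05$, none of $E_K,\dots,E_0,E_*$ occurs. Then $n(\tau_i)\le S_i$ successively for $i=K,\dots,0$, and finally $n(a\tau_0)\le a\tau_0/2$. Using $\tau_0\epsilon_0=rW$,
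$$\mathbb E[\mathrm{Reg}]\ge0.05\cdot\frac{a\tau_0}2\cdot\frac{\delta_0}3=\frac{ar\lambda W}{120\,\kappa}.$$
By (17), $\rho=\Omega(ar\lambda)$. Together with (15) and Appendix C.1, this proves Theorem 2. ∎

## Appendix D. Properties of the Penalty

**Lemma 7.** *Let $\alpha,x\ge1$.*

*(a) $\Phi$ is non-decreasing in both arguments, and $\alpha\le\Phi(\alpha,x)\le\alpha^2$. For $s\ge1$, we have $\Phi(s\alpha,x)\le s^2\Phi(\alpha,x)$.*

*(b) $\Phi(\alpha,x)/\alpha\ge e^{-1/3}\min\{\alpha,\sqrt{\ln(ex)}\}$.*

*(c) If $\alpha\ge4$ and $x\ge\alpha^{\log_2\log_2\alpha}$, then $\Phi(\alpha,x)\ge\alpha^2/4$.*

*Proof.* (a) The $k$th term of $\Phi$ is $\alpha^{2-k/(2^k-1)}x^{1/(2^k-1)}$. Its exponent of $\alpha$ lies in $[1,2]$, and the term tends to $\alpha^2$ as $k\to\infty$.

(b) Let $y=\min\{\alpha,\sqrt{\ln(ex)}\}\ge1$. The same range of exponents gives $\Phi(\alpha,x)/\alpha\ge\Phi(y,x)/y$. For each $k\ge1$,
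$$\ln(x/y^k)\ge(y-1)^2-k(y-1)\ge-\frac{k^2}4\ge-\frac{2^k-1}3 .$$
Hence $\Phi(y,x)\ge e^{-1/3}y^2$.

(c) Let $z=\log_2\log_2\alpha$. For $k\le z$, we have $x/\alpha^k\ge1$. For $k>z$,
$$\frac{\log_2(x/\alpha^k)}{2^k-1}\ge-\frac{2^z(k-z)}{2^k-1}\ge-2(k-z)2^{-(k-z)}\ge-2.\qquad∎$$

*Proof of Corollary 1.* Let $L=\ln(eN)$. Then $\Psi\le\alpha^2\sqrt L$ and $L=O(\log T)$.

For Point 1, the condition $\ln N\le\alpha^2$ implies $\Psi=O(\alpha^3)$, and the condition $\ln T\ge\alpha^4$ implies $\Psi=O(\log T)$. In both cases Theorems 1 and 2 match. In general, Young's inequality gives $\alpha^2\sqrt L\le L^{1/6}(\alpha^3+L)$, which proves the remaining claim.

For Point 2, taking $m=1$ gives $\Psi=\Omega(\alpha^{\gamma(\beta)})$. Conversely, let $k$ attain the maximum in $\gamma(\beta)$. Then
$$\Psi\le O(\alpha^{\gamma(\beta)})\cdot\sup_{m\ge1}m^{-1/(2^k-1)}\sqrt{\ln(em)}=O_\beta(\alpha^{\gamma(\beta)}).$$
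Since $\gamma(\beta)\le2$, the two theorems match.

For Point 3, take $m=\sqrt N$. Lemma 7(c) gives $\Psi=\Theta(\alpha^2\sqrt{\log N})$, and Point 1 applies. ∎
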